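# UPPER BOUNDS ON QUADRATIC RISKS UNDER SYMMETRIC CONTAMINATION: A REDUCTION TO NORMAL THEORY FOR BOUNDED PARAMETER SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y_i=\theta_i+Z_i$, $i\le N$, where $\theta$ lies in an arbitrary subset $\Theta$ of a cube of fixed side, and the errors are independent with distributions in a convex class $\mathscr F$ of symmetric distributions. For smooth bounded $\psi$ with $\inf_F\int\psi'dF>0$, the maximal asymptotic variance $\sup_F V(\psi,F)$ is shown to act as a normal variance. The quadratic risk function of any estimator, under normal errors of any larger variance, can be matched uniformly over $\mathscr F$, up to a factor arbitrarily near 1 and an explicit remainder. A converse holds for the gross errors model and for the Kolmogorov model with $\varepsilon<\frac12$. In these models, if $\Theta$ is star-shaped and the remainder is negligible, the robust minimax risk is asymptotic to the normal minimax risk at Huber's variance. If that risk also diverges, the model and the scale need not be known. For identically distributed errors the remainder depends on $\Theta$ only through the fourth-power error of a rough pilot estimator. Otherwise an entropy term appears, and an example shows that it is needed. The estimators are obtained by an existence argument.

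*Key words and phrases.* M-estimator, asymptotic variance, minimax risk, Fisher information, robustness.

## 1. Introduction and summary

The M-estimator of location with score $\psi$ has asymptotic variance
$$V(\psi,F)=\frac{A(\psi,F)}{B^2(\psi,F)},\qquad A(\psi,F)=\int\psi^2dF,\quad B(\psi,F)=\int\psi'dF .$$
Collins [3] studied $\sup\{V(\psi,F):F\in\mathscr F\}$ as a measure of robustness, for convex classes $\mathscr F$ of symmetric distributions. His main examples were the gross errors and Kolmogorov models
$$\mathscr F_{1,\varepsilon}=\{(1-\varepsilon)\Phi+\varepsilon G: G\text{ symmetric}\},\qquad \mathscr F_{2,\varepsilon}=\{F\text{ symmetric}:\sup|F-\Phi|\le\varepsilon\}.$$
By Huber [10], the least value of the supremum is $v_0=1/I(F_0)$, where $F_0$ minimizes the Fisher information $I(F)$.

These numbers refer to one parameter. We ask whether they also give the cost of robustness for many parameters under arbitrary constraints, where the good normal-theory estimators may be highly nonlinear and their risks unknown.

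Let
$$Y_i=\theta_i+Z_i,\quad i=1,\dots,N,\qquad \theta\in\Theta\subset[-M,M]^N,\tag{1.1}$$
where $N\ge2$, $M$ is fixed, and the $Z_i$ are independent with distributions $\mathbf F=(F_1,\dots,F_N)$. Without loss, estimators take values in the cube. The risk is $R(T;\theta,\mathbf F)=E\|T(Y)-\theta\|^2$, written $R(T;\theta,F)$ when all $F_i$ equal $F$. We compare three minimax risks:

- $R_\Phi(\Theta,v)$, for $N(0,v)$ errors;
- $R_{\rm iid}(\Theta,\mathscr F)$, for a common unknown $F\in\mathscr F$;
- $R_{\rm ind}(\Theta,\mathscr F)$, for arbitrary unknown $F_1,\dots,F_N\in\mathscr F$.

Two characteristics of $\Theta$ enter. Let $H(r)$ be the logarithm of the least number of Euclidean balls of radius $r$, centered in $\Theta$, that cover $\Theta$. Let $\mathscr G_\alpha$ be the class of symmetric distributions giving mass at least $\alpha$ to $[-1/\alpha,1/\alpha]$. A *pilot* is an estimator $m$ that sees only a random subsample, in which each index appears independently with probability $\alpha$. Put
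$$Q=Q_\alpha(\Theta)=\inf_m\ \sup_{\theta\in\Theta,\ \mathbf F\in\mathscr G_\alpha^N}E\sum_i(m_i-\theta_i)^4,$$
and define the remainders
$$\rho_{\rm iid}=Q+(Q\log N)^{1/2}+N^{-1},\qquad \rho_{\rm ind}=Q+\inf_{r>0}\{r^2+(H(r)Q)^{1/2}\}.\tag{1.2}$$
Because $Q$ involves fourth powers, an inefficient pilot can make it negligible relative to the quadratic risk.

Theorem 3.1, the main result, compares entire risk functions. For the two models above, with $\varepsilon<\frac12$ in the second, it gives
$$(1-\eta)R_\Phi(\Theta,(1-\eta)v_0)-K\rho_*\ \le\ R_*(\Theta,\mathscr F)\ \le\ (1+\eta)R_\Phi(\Theta,(1+\eta)v_0)+K\rho_* .\tag{1.3}$$
Here $*$ is either iid or ind, and $\eta\in(0,1)$ is arbitrary. The constants $\alpha$ and $K$ depend on $\eta$, $M$ and $\mathscr F$, but *not on $N$ or $\Theta$*.

That Fisher information can replace the reciprocal variance is known for particular structures. For smooth regression with a known regular error law, see Efromovich [5] and Grama and Nussbaum [7]; the latter prove equivalence of experiments for smoothness above $\frac12$. Cai and Zhou [1] reduce robust regression to normal theory by local medians, at the variance of the median. For low-rank matrices, see Krzakala, Xu and Zdeborová [13] and, with inhomogeneous noise, Guionnet et al. [8]. Montanari, Ruan and Yan [16] adapt to an unknown smooth i.i.d. noise density under operator norm loss.

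The closest works allowing general signals are of two kinds. Kunisky [14] proves Fisher information universality for a restricted class of tests, with known noise and signals of bounded $\ell_4$ norm. Prasadan and Neykov [18] and Peng, Prasadan and Neykov [17] find robust minimax rates over star-shaped sets, up to constants and in a different corruption model. We know of no earlier comparison of risks with sharp constants for general $\Theta$, even for one known nonnormal error law.

Section 2 shows why the remainders are needed, and Section 3 proves the general result. Section 4 derives (1.3) and treats an unknown model and scale. Section 5 bounds the remainders for several kinds of $\Theta$.

## 2. Preliminary examples

EXAMPLE 2.1. *Location.* Let $\Theta=\{(t,\dots,t):|t|\le1\}$. Lemma 5.1 below, with $r=N^{-1/2}$, gives $Q=O(\log^2N/N)$, so both remainders tend to 0. Since $R_\Phi(\Theta,v)\to v$, (1.3) returns Huber's value $v_0$.

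EXAMPLE 2.2. *No accurate pilot.* Let $\Theta=\{-a,a\}^N$, and contaminate $\Phi$ with $G=\frac12N(2a,1)+\frac12N(-2a,1)$. Both possible densities of $Y_i$ are at least $\min\{\varepsilon/2,1-\varepsilon\}\varphi(y+a)$, where $\varphi=\Phi'$. Hence
$$R_{\rm iid}(\Theta,\mathscr F_{1,\varepsilon})\ge Na^2\min\{\varepsilon/2,1-\varepsilon\}.$$
The estimator $a\operatorname{sgn}Y_i$ gives $R_\Phi(\Theta,v)\le4Na^2\Phi(-av^{-1/2})$. For any $v$ and large fixed $a$, the discrepancy is of order $N$, while $Q\le Na^4$. So the term $Q$ cannot be omitted. Donoho and Montanari [4] found a related failure of the classical variance formula when the number of parameters is proportional to $N$.

EXAMPLE 2.3. *Unequal error distributions.* Let $\delta=N^{-1/3}$, $D=\{\delta,-(1-\varepsilon)\delta\}$ and $\Theta=D^N\cup(-D)^N$. Estimating each coordinate by the sample mean gives
$$R_\Phi(\Theta,v)\le N\delta^2(1-\varepsilon/2)^2+v .$$
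The pilot $m=0$ gives $Q\le N\delta^4=N^{-1/3}$. By (1.3), $R_{\rm iid}(\Theta,\mathscr F_{1,\varepsilon})\le(1+o(1))N\delta^2(1-\varepsilon/2)^2$. In contrast,
$$R_{\rm ind}(\Theta,\mathscr F_{1,\varepsilon})\ge(1-o(1))N\delta^2[(1-\varepsilon/2)^2+\varepsilon^2/4].\tag{2.1}$$

To prove this, draw a fair sign $x$ and independent fair bits $u_i$. If $u_i=1$, set $\theta_i=x\delta$ and $F_i=(1-\varepsilon)\Phi+\varepsilon N(0,\delta^{-2})$. If $u_i=0$, set $\theta_i=-x(1-\varepsilon)\delta$ and $F_i=\Phi$. Given $x$, the $Y_i$ are i.i.d. with density
$$\tfrac12(1-\varepsilon)\varphi(y-x\delta)+\tfrac12\varphi(y+x(1-\varepsilon)\delta)+\tfrac12\varepsilon\delta\varphi(\delta(y-x\delta)).$$
In the sum of the first two terms the part linear in $\delta$ cancels, leaving $\varphi(y)[1-\varepsilon/2+O(\delta^2e^{2|y|})]$. The third term moves by $2\delta^2$ standard deviations when $x$ changes sign. So the squared Hellinger distance between the two densities is $O(\delta^4)=o(1/N)$.

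It follows that, given any one $u_i$, the laws of $Y$ under $x=\pm1$ are at variation distance $o(1)$. The Bayes risk for $\theta_i$ is therefore $(1-o(1))E\theta_i^2$, which gives (2.1).

Thus no fixed normal variance describes $R_{\rm ind}$ here. Since $H(r)\le(N+1)\log2$, we have $\rho_{\rm ind}=O(N\delta^2)$, so the order of the remainder in (1.3) is attained.

## 3. The general result

Let $\Psi^*$ consist of the odd bounded functions $\psi$ with three bounded continuous derivatives and $\psi'(x)\to0$ as $|x|\to\infty$. For a convex class $\mathscr F$ of symmetric distributions we use Collins's condition
$$\inf\{B(\psi,F):F\in\mathscr F\}>0.\tag{3.1}$$
It implies that $\mathscr F\subset\mathscr G_\alpha$ for small $\alpha$. Call a symmetric distribution *regular* if it has a positive differentiable density $f$ for which $-f'/f$ is Lipschitz.

Mutual information is denoted by $\mathsf I(\cdot\,;\cdot)$, and $\operatorname{mmse}(h|U)=E\|h-E(h|U)\|^2$. The letter $K$ denotes constants, which may change from line to line. They never depend on $N$, $\Theta$, the prior distribution, or the number $\delta$ below.

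The first three lemmas concern one observation. Let $\omega$ be a random element with finitely many values. Let $h$ and $S$ be functions of $\omega$, with $|h|\le2M$. Let $U$ be a random vector jointly distributed with $\omega$, and put
$$d=E(h|U)-Eh .$$

LEMMA 3.1. *Let $\psi\in\Psi^*$ satisfy* (3.1), *and let $\kappa>0$ satisfy $\kappa\sup_{\mathscr F}V(\psi,F)<1$. Given $(\omega,U)$, let $Z$ have distribution $F_\omega\in\mathscr F$. Put $Y=h+Z$, $\beta=B(\psi,F_\omega)$ and*
$$\zeta=\min\{\operatorname{mmse}(h|S),\operatorname{mmse}(\beta|S)\}.$$
*There are $\delta_0\in(0,1]$ and $K$, depending only on $\psi,\mathscr F,\kappa,M$, such that for $0<\delta\le\delta_0$,*
$$2\mathsf I(U;Y)\ge\kappa Ed^2-K\{\delta^2\,\mathsf I(S;Y|U)+\delta^{-2}Eh^4+\zeta\}.\tag{3.2}$$

PROOF. If $Eh^2>\delta^2$, then $Ed^2\le Eh^2\le\delta^{-2}Eh^4$, and (3.2) is trivial. Assume $Eh^2\le\delta^2$. Write $\|\cdot\|_2$ for the $L^2$ norm, and set
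$$e^2=\delta^2\,\mathsf I(U,S;Y)+\delta^{-2}Eh^4+\zeta .$$
Let $g$ be $h$ truncated to $[-\delta,\delta]$, and let $d'=E(g|U)-Eg$. Since $|h-g|\le h^2/\delta$, we have $\|d-d'\|_2\le e$. Also $|d'|\le2\delta$. By convexity the marginal distribution $\bar F$ of $Z$ lies in $\mathscr F$. So $b=E\beta=B(\psi,\bar F)$ is bounded away from 0.

Since $\psi$ and $\psi''$ are odd and $F_\omega$ is symmetric,
$$E(\psi(Y)|\omega,U)=\beta h+O(h^2),\qquad E(\psi'(Y)|\omega,U)=\beta+O(h^2).\tag{3.3}$$
Pinsker's inequality gives $\|E(\psi'(Y)|U,S)-E\psi'(Y)\|_2^2\le K\mathsf I(U,S;Y)$. With the second relation in (3.3), this yields
$$\delta\,\|E(\beta|U,S)-b\|_2\le Ke .$$
Next,
$$E(g(\beta-b)|U,S)=E(g|U,S)[E(\beta|U,S)-b]+\operatorname{Cov}(g,\beta|U,S).$$
Both $g$ and $\beta$ are bounded, and truncation does not increase variance. So the covariance has mean square at most $K\zeta$, and the whole expression has norm at most $Ke$. Writing $\beta h=bg+g(\beta-b)+\beta(h-g)$ in (3.3), we obtain
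$$E(\psi(Y)|U)-E\psi(Y)=bd'+w,\qquad\|w\|_2\le Ke.\tag{3.4}$$

Choose $\kappa<\kappa''<\kappa'$ with $\kappa'\sup V<1$. We have
$$\operatorname{Var}\psi(Y)\le A(\psi,\bar F)+K\delta\le b^2\sup V+K\delta.$$
Using $e^x\le1+x+\frac12x^2e^{|x|}$, we find for small $\delta_0$ that
$$\log E\exp\{t[\psi(Y)-E\psi(Y)]\}\le t^2b^2/(2\kappa')\qquad\text{for }|t|\le2\kappa'\delta/b .$$
For each value of $U$, apply the variational inequality for relative entropy to the function $t[\psi-E\psi(Y)]$, with $t=\kappa'd'/b$. By (3.4),
$$\mathsf I(U;Y)\ge\tfrac12\kappa'E(d')^2+(\kappa'/b)E(d'w).$$
Hence $2\mathsf I(U;Y)\ge\kappa''Ed^2-Ke^2$.

Finally, $\mathsf I(U,S;Y)=\mathsf I(U;Y)+\mathsf I(S;Y|U)$. Move the term $K\delta^2\mathsf I(U;Y)$ to the left, and decrease $\delta_0$ until $2\kappa''/(2+K\delta_0^2)\ge\kappa$. □

LEMMA 3.2. *Let $X=h+Z^*$, where $Z^*$ is independent of $(\omega,U)$ and has a regular distribution $F^*$. For each $\kappa^*>I(F^*)$,*
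$$2\mathsf I(U;X)\le\kappa^*Ed^2+KEh^4 .$$

PROOF. Let $\chi=-f'/f$ have Lipschitz constant $L$, and put $\ell_t(x)=f(x-t)/f(x)$. Then $|\log\ell_t-t\chi|\le Lt^2/2$, so $\int e^{t\chi}f\le e^{Lt^2/2}$ for every $t$. Let $\Lambda$ stand for any function of the form $Ke^{K|\chi|}$; all of these are integrable against $f$. We have
$$1/\Lambda\le\ell_h\le\Lambda,\qquad|\ell_h-1-h\chi|\le\Lambda h^2 .$$

Put $p=E(\ell_h|U)$, $\bar p=E\ell_h$ and $q=E(h^2|U)+Eh^2\le8M^2$. By Taylor's formula,
$$2\mathsf I(U;X)=2E\int[p\log(p/\bar p)-p+\bar p]f=E\int\frac{(p-\bar p)^2}{\tilde p}f,$$
where $\tilde p$ lies between $p$ and $\bar p$. Now $|p-\bar p-d\chi|\le\Lambda q$, $|1/\tilde p-1|\le\Lambda q^{1/2}$ and $|d|\le2q^{1/2}$. Therefore
$$(p-\bar p)^2/\tilde p\le d^2\chi^2+\Lambda(|d|q+q^2).$$
Integrate, and use $Eq^2\le4Eh^4$ and $|d|q\le\gamma d^2+q^2/\gamma$ with $\gamma$ small. □

LEMMA 3.3. *Let $X$ be as in Lemma 3.2. Let $W=h+\xi$, where $\xi$ is standard normal and independent of $(\omega,Z^*)$. Then*

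(i) $\operatorname{Var}h-KEh^4\le2\mathsf I(h;W)\le\operatorname{Var}h$;

(ii) $\mathsf I(W;X)\le KEh^4$.

PROOF. Use the preceding notation with $f=\varphi$. Then
$$|E(h|W=x)-Eh|=|\operatorname{Cov}(h,\ell_h(x))|/\bar p(x)\le\Lambda(x)Eh^2.$$
So $\operatorname{Var}h-\operatorname{mmse}(h|W)\le KEh^4$, and Lemma 3.2 with $U=W$ gives (ii). The identity of Guo, Shamai and Verdú [9] states that
$$2\mathsf I(h;W)=\int_0^1\operatorname{mmse}(h\,|\,t^{1/2}h+\xi)\,dt .$$
The integrand lies between $\operatorname{mmse}(h|W)$ and $\operatorname{Var}h$, which proves (i). □

We now return to (1.1). To allow for adaptation later, we treat several classes at once. For $j=1,\dots,k$, fix a convex class $\mathscr F_j$ of symmetric distributions, a score $\psi_j\in\Psi^*$ satisfying (3.1) on $\mathscr F_j$, and a regular distribution $F_j^*$, such that
$$I(F_j^*)\,\sup\{V(\psi_j,F):F\in\mathscr F_j\}<1.\tag{3.5}$$
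For normal $F_j^*$, (3.5) says that its variance exceeds Collins's supremum.

LEMMA 3.4. *Assume* (3.5), *let $0<\eta\le1$, and let $\alpha$ be sufficiently small. Let $\omega=(j,\theta,\mathbf F)$ have a finitely supported distribution, with $\theta\in\Theta$ and $\mathbf F\in\mathscr F_j^N$. Given $\omega$, let $Y$ follow* (1.1), *and let $X$ be an independent observation of $\theta$ with i.i.d. errors from $F_j^*$. Then*
$$\operatorname{mmse}(\theta|Y)\le(1+\eta)\operatorname{mmse}(\theta|X,j)+K(\rho_{\rm ind}+\log k).$$
*If $F_1=\dots=F_N$ always, then $\rho_{\rm ind}$ may be replaced by $\rho_{\rm iid}$.*

PROOF. We measure the posterior variance by the information that a few extra normal observations would add. We show that this information hardly increases when $X$ is exchanged for most of $Y$. The rest of $Y$ is then used to dispense with the extra observations.

*Constants.* Choose $I(F_j^*)<\kappa_j^*<\kappa_j$ with $\kappa_j\sup_{\mathscr F_j}V(\psi_j,F)<1$. Let $\alpha\le\frac14$ be so small that $\kappa_j^*\le(1-3\alpha)\kappa_j$ for every $j$, and that $\mathscr G_\alpha$ contains every $\mathscr F_j$ and $F_j^*$. The score $\psi_0=\tanh$ satisfies (3.1) on the convex class $\mathscr G_\alpha$. Choose $\kappa_0\in(0,1]$ with $\kappa_0\sup_{\mathscr G_\alpha}V(\psi_0,F)<1$. Put
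$$u=\eta\alpha\kappa_0,\qquad p=1-\alpha-u\ge1-2\alpha .$$

*The variable $S$.* In the general case fix $r>0$, and let $S$ be a point nearest to $\theta$ in a minimal $r$-net of $\Theta$. Put $H=H(r)$. In the identically distributed case let $S$ list the numbers $B(\psi_l,F_1)$, $0\le l\le k$, rounded to multiples of $1/N$. Put $r^2=1/N$ and $H=K\log N$. In either case $S$ takes at most $e^H$ values.

*Random labels.* Independently of everything else, label each index *main*, *reserve* or *probe*, with probabilities $p$, $\alpha$ and $u$. Mark each main index as a pilot index with probability $\alpha/p$. Give each index an independent time $\tau_i$, uniform on $(0,1)$. All informations and mean square errors below are computed given the labels, marks and times, and then averaged.

Let $W_i=\theta_i+\xi_i$, with new independent standard normal errors, and put
$$U=(j,\ (W_i:i\text{ is a probe})).$$
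Let $U_i$ be $U$ with $W_i$ deleted, if it is present.

Each data set used below contains exactly one of $X_l,Y_l$ for each pilot index $l$, and which one is determined by the times. Take a pilot attaining $Q$. (If there is none, replace $Q$ by a larger number and pass to the limit at the end.) Let $m_i$ be its $i$th coordinate, computed from the pilot indices other than $i$, and let $h_i=\theta_i-m_i$. An index is absent from the pilot sample with probability $1-\alpha$, so
$$\sum_iEh_i^4\le Q/(1-\alpha)\le2Q.\tag{3.6}$$

We shall apply Lemmas 3.1–3.3 to $h_i$, conditionally on data from the other coordinates. Such conditioning fixes $m_i$ and does not change the laws of the errors at $i$ given $\omega$. Let $e_i$ be the averaged value of $\delta^{-2}Eh_i^4+\zeta$ in such an application. Further conditioning does not increase $e_i$. By (3.6) and the choice of $S$,
$$\sum_ie_i\le2\delta^{-2}Q+r^2 .$$
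Put $\Delta=\delta^2H+\delta^{-2}Q+r^2$, where $\delta$ is at most the least of the relevant numbers $\delta_0$.

*Step 1: exchanging $X$ for $Y$.* Condition on $j$ throughout this step. For $0\le s\le1$ let
$$D_s=\big((X_i:\tau_i>s),\ (Y_i:\tau_i\le s,\ i\text{ main})\big).$$
Thus $D_0=X$ and $D_1=Y_{\rm main}$. For $\lambda>0$ to be chosen, put
$$\Gamma(s)=\mathsf I(U;D_s)+\lambda\,\mathsf I(S;D_s|U).$$
This is the expectation of a finite function of the independent indicators $1\{\tau_i\le s\}$. So it is a polynomial in $s$, and $\Gamma'(s)$ is the sum over $i$ of the mean change caused by switching the $i$th indicator from 0 to 1.

Fix $i$, and let $C$ be $D_s$ without coordinate $i$. Neither $C$ nor $U_i$ depends on the label or time of $i$. Write
$$a=\mathsf I(U_i;Y_i|C),\qquad a_1=\mathsf I(S;Y_i|C,U_i),$$
and let $c,c_1$ be the same quantities with $X_i$ in place of $Y_i$.

The switch adds $Y_i$ with probability $p$, gaining $a+\lambda a_1$. It always removes $X_i$, and if $i$ is not a probe this loses $c+\lambda c_1$. If $i$ is a probe, the chain rule bounds the loss by
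$$c+\mathsf I(W_i;X_i|C,U_i)+\lambda[c_1+\mathsf I(W_i;X_i|C,U_i,S)].$$
By Lemma 3.3(ii), the mean change is thus at least
$$(pa-c)+\lambda(pa_1-c_1)-K(1+\lambda)e_i.\tag{3.7}$$

Apply Lemmas 3.1 and 3.2 given $C$. Since $\kappa_j^*/\kappa_j\le p-\alpha$,
$$c\le(p-\alpha)a+K_1\delta^2a_1+Ke_i$$
for a constant $K_1$, which we take to be the same for all $j$. Apply them again given $(C,U_i)$, this time with $S$ in the role of $U$. The conditional information on the right of (3.2) then vanishes, and
$$c_1\le(p-\alpha)a_1+Ke_i .$$
With $\lambda=K_1\delta^2/\alpha$, expression (3.7) is at least $-Ke_i$. Sum over $i$, integrate in $s$, and use $0\le\mathsf I(S;D_s|U)\le H$. After averaging over $j$,
$$\mathsf I(U;Y_{\rm main}|j)\ge\mathsf I(U;X|j)-K\Delta .$$

Since $U$ and $D_s$ are independent given $\omega$,
$$\mathsf I(\omega;U|D_s,j)=\mathsf I(\omega;U|j)-\mathsf I(U;D_s|j).$$
Consequently
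$$J:=\mathsf I(\omega;U|Y_{\rm main},j)\le\mathsf I(\omega;U|X,j)+K\Delta\le\tfrac12u\operatorname{mmse}(\theta|X,j)+K\Delta.\tag{3.8}$$
The last step uses subadditivity of information over the conditionally independent probes, and Lemma 3.3(i).

*Step 2: from information to risk.* Put $\mu_i=\operatorname{mmse}(\theta_i|Y_{{\rm main}\setminus i},U_i)$. Expand $J$ by the chain rule over the probes. Conditioning each term on all the other probes can only decrease it, because the entropy of $W_i$ given $\omega$ is unaffected. So Lemma 3.3(i) and (3.6) give
$$2J\ge2u\sum_i\mathsf I(\theta_i;W_i|Y_{{\rm main}\setminus i},U_i)\ge u\Big(\sum_i\mu_i-KQ\Big).\tag{3.9}$$

*Step 3: removing $U$.* We no longer condition on $j$. Redefine $D_s$ to consist of $Y_{\rm main}$ and the $Y_i$ with $i$ reserve and $\tau_i\le s$. Define $\Gamma$, $C$, $a$ and $a_1$ from this $D_s$ as before. Then $\Gamma'(s)=\alpha\sum_i(a+\lambda a_1)$.

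Apply Lemma 3.1 given $C$, with class $\mathscr G_\alpha$ and score $\psi_0$. Here
$$Ed^2=\operatorname{mmse}(\theta_i|C)-\operatorname{mmse}(\theta_i|C,U_i)\ge\operatorname{mmse}(\theta_i|Y)-\mu_i .$$
Taking $\lambda$ to be a sufficiently large constant times $\delta^2$, we get
$$2\Gamma'(s)\ge\alpha\kappa_0\Big[\operatorname{mmse}(\theta|Y)-\sum_i\mu_i\Big]-K\Delta .$$
On the other hand, data processing gives
$$\Gamma(1)-\Gamma(0)\le\mathsf I(\omega;U|Y_{\rm main})+\lambda H\le J+\log k+\lambda H .$$
Combine these two inequalities with (3.9), the definition of $u$, and (3.8):
$$\operatorname{mmse}(\theta|Y)\le\frac{2J}{u}+\frac{2J}{\alpha\kappa_0}+K(\Delta+\log k)\le(1+\eta)\operatorname{mmse}(\theta|X,j)+K(\Delta+\log k).$$

Finally,
$$\inf_{0<\delta\le\delta_0}(\delta^2H+\delta^{-2}Q)\le2(HQ)^{1/2}+\delta_0^{-2}Q.$$
In the general case, minimize also over $r$. □

We shall twice use Fan's minimax theorem [6]. It states that $\min_x\sup_yf=\sup_y\min_xf$ if $x$ ranges over a compact convex set, $y$ ranges over a convex set, and $f$ is convex and lower semicontinuous in $x$ and concave in $y$.

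THEOREM 3.1. *Let $(\mathscr F_j,\psi_j,F_j^*)$, $j\le k$, be as above and satisfy* (3.5). *For $0<\eta\le1$ and every sufficiently small $\alpha$ there is a constant $K$, depending only on these triples and on $M,\eta,\alpha$, with the following property. For every $N\ge2$, every $\Theta\subset[-M,M]^N$ and all estimators $T_1,\dots,T_k$, there is one estimator $T$ such that*
$$R(T;\theta,\mathbf F)\le(1+\eta)R(T_j;\theta,F_j^*)+K(\rho_{\rm ind}+\log k)\tag{3.10}$$
*for all $j\le k$, $\theta\in\Theta$ and $\mathbf F\in\mathscr F_j^N$. If* (3.10) *is required only for $F_1=\dots=F_N$, then $\rho_{\rm ind}$ may be replaced by $\rho_{\rm iid}$.*

PROOF. Add independent $N(0,\sigma^2)$ noise to each $Y_i$. This changes $A(\psi_j,F)$ and $B(\psi_j,F)$ by $O(\sigma)$, uniformly in $F$. So for a small fixed $\sigma$ the smoothed classes still satisfy (3.1) and (3.5). An estimator based on the smoothed data can be averaged over the added noise without increasing its risk. We may therefore assume that all error distributions have densities.

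The estimators then form a convex weak\* compact subset of $L^\infty(\mathbb R^N;\mathbb R^N)$. If $Y$ has density $p$, then
$$R(T;\theta,\mathbf F)=\sup_g\int(2\langle g,T-\theta\rangle-\|g\|^2)\,p,$$
where $g$ ranges over the bounded measurable functions. So the risk is convex and weak\* lower semicontinuous in $T$.

For a finitely supported prior $\pi$ on the permitted triples $(j,\theta,\mathbf F)$, let $f(T,\pi)$ be the $\pi$-mean of the left side of (3.10) minus the right side. The mean of $R(T_j;\theta,F_j^*)$ is at least $\operatorname{mmse}(\theta|X,j)$. Lemma 3.4 therefore gives $\min_Tf(T,\pi)\le0$ for every $\pi$. By Fan's theorem, some $T$ has $f(T,\pi)\le0$ for all $\pi$, and in particular for point masses. □

REMARK 3.1. With unequal distributions, $\psi(Y_i-m_i)$ measures $\theta_i-m_i$ multiplied by an unknown slope $B(\psi,F_i)$. Example 2.3 exploits this. The entropy bound works because a slope that depends on $\theta$ makes $\psi'(Y_i-m_i)$ informative about $\theta$, and at resolution $r$ there is at most $H(r)$ to be learned.

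## 4. Application to the gross errors and Kolmogorov models

Following Huber ([11], Section 4.4), extend the Fisher information to substochastic $F$ by
$$I(F)=\sup\Big\{\int(2\psi'-\psi^2)\,dF:\psi\in C_c^\infty\Big\}.$$
Let $I_0(\mathscr F)$ be its minimum over the vague closure of $\mathscr F$.

LEMMA 4.1. *Let $\mathscr F$ be a convex class of symmetric distributions, and let $0<q<I_0(\mathscr F)$. There is an odd $\psi\in C_c^\infty$ with $\inf_{\mathscr F}\int(2\psi'-\psi^2)\,dF>q$. It satisfies* (3.1) *and $\sup_{\mathscr F}V(\psi,F)\le1/q$.*

PROOF. The integral is concave in $\psi$, and affine and vaguely continuous in $F$. Fan's theorem on the closure of $\mathscr F$ gives a $\psi$ with the stated lower bound. By symmetry and concavity, its odd part does at least as well. From $2B-A\ge q$ we get $B\ge q/2$ and $qA\le A(2B-A)\le B^2$. □

Consider the condition
$$\mathscr F\text{ contains a regular }F_0\text{ with }I(F_0)=I_0(\mathscr F).\tag{4.1}$$
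It holds for $\mathscr F_{1,\varepsilon}$ when $0<\varepsilon<1$, and for $\mathscr F_{2,\varepsilon}$ when $0<\varepsilon<\frac12$. Indeed, the least informative members of these classes have positive densities and continuous scores that are constant outside a bounded interval. Inside it the score is linear for $\mathscr F_{1,\varepsilon}$. For $\mathscr F_{2,\varepsilon}$ it is a bounded arc of a tangent function, possibly flanked by linear pieces ([10], [19]; see [11], Section 4.5).

Passing to the vague closure does not lower the minimum in either model. Lost mass can be restored as two distant, wide, smooth bumps, and since $I$ is subadditive this costs arbitrarily little information.

THEOREM 4.1. *Let $\mathscr F$ be a convex class of symmetric distributions satisfying* (4.1), *and let $v_0=1/I(F_0)$. For each $\eta\in(0,1)$ there are $\alpha$ and $K$, depending only on $\eta$, $M$ and $\mathscr F$, such that* (1.3) *holds for every $N\ge2$, every $\Theta\subset[-M,M]^N$, and both meanings of $*$.*

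PROOF. For the upper bound, apply Theorem 3.1 with $k=1$ and $F_1^*=N(0,(1+\eta)v_0)$. Lemma 4.1 supplies a score satisfying (3.5). Then take the infimum over $T_1$.

For the lower bound, reverse the roles. Take the class to be $\{N(0,(1-\eta)v_0)\}$ and $F_1^*=F_0$. Lemma 4.1 again supplies a score. Theorem 3.1 gives, for every $T_1$,
$$R_\Phi(\Theta,(1-\eta)v_0)\le(1+\eta)\sup_\theta R(T_1;\theta,F_0)+K\rho_* .$$
Since $F_0\in\mathscr F$, the lower bound follows. □

The function $R_\Phi(\Theta,v)$ is nondecreasing in $v$. If $\Theta$ is star-shaped, then shrinking it about its center by the factor $c^{-1/2}$ shows that
$$R_\Phi(\Theta,v)\le R_\Phi(\Theta,cv)\le cR_\Phi(\Theta,v),\qquad c\ge1.\tag{4.2}$$

COROLLARY 4.1. *Let $\mathscr F$ be as in Theorem 4.1, and let $\Theta_N\subset[-M,M]^N$.*

(i) *If each $\Theta_N$ is star-shaped and $\rho_*/R_\Phi(\Theta_N,1)\to0$ for every $\alpha$, then*
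$$R_*(\Theta_N,\mathscr F)\big/R_\Phi(\Theta_N,v_0)\to1 .$$

(ii) *For sets of any shape, suppose that $\rho_*=o(D_N)$ for every $\alpha$, where $D_N>0$. Let $v_c=\sup\{v\ge0:R_\Phi(\Theta_N,v)=o(D_N)\}$. Then $R_*(\Theta_N,\mathscr F)=o(D_N)$ holds if $v_0<v_c$ and fails if $v_0>v_c$.*

PROOF. For (i), insert (4.2) in (1.3), let $N\to\infty$, and then let $\eta\to0$. For (ii), choose $\eta$ so that $(1\pm\eta)v_0$ lie on the same side of $v_c$ as $v_0$. □

Part (ii) converts a normal-theory recovery threshold into a critical amount of contamination. The next theorem dispenses with knowledge of the class.

THEOREM 4.2. *Let $\Theta_N\subset[-M,M]^N$ be star-shaped, with $R_\Phi(\Theta_N,1)\to\infty$ and $\rho_{\rm ind}/R_\Phi(\Theta_N,1)\to0$ for every $\alpha$. There is one sequence of estimators $T_N$ such that, for every convex class $\mathscr F$ of symmetric distributions with $0<I_0(\mathscr F)<\infty$,*
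$$\limsup_{N\to\infty}\ \frac{\sup\{R(T_N;\theta,\mathbf F):\theta\in\Theta_N,\ \mathbf F\in\mathscr F^N\}}{R_\Phi(\Theta_N,1/I_0(\mathscr F))}\le1 .$$
*In particular, $T_N$ is asymptotically minimax for every such class satisfying* (4.1). *The same holds for identically distributed errors, with $\rho_{\rm iid}$ in the hypothesis.*

PROOF. Take a countable set of odd functions in $C_c^\infty$ that is dense among them in the $C^1$ norm. For $\psi$ in this set and rational $q>0$, consider the convex class of symmetric $F$ with $\int(2\psi'-\psi^2)\,dF\ge q$. Enumerate the nonempty classes as $\mathscr F_j$, with scores $\psi_j$ and levels $q_j$.

For fixed $k$, apply Theorem 3.1 to the first $k$ classes. Take $\eta=1/k$ and $F_j^*=N(0,(1+1/k)/q_j)$, and let $T_j$ be minimax for $F_j^*$ within a factor $1+1/k$. By (4.2) and the hypotheses, there is an $N_k$ such that for $N\ge N_k$ the resulting estimator has maximum risk at most
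$$(1+1/k)^4R_\Phi(\Theta_N,1/q_j)$$
over $\mathscr F_j$, for each $j\le k$. Let $k$ tend to infinity with $N$ so slowly that $N\ge N_k$.

Given $\mathscr F$ and a rational $q\in(0,I_0(\mathscr F))$, Lemma 4.1 places $\mathscr F$ inside some $\mathscr F_j$ with $q_j=q$. By (4.2) the upper limit is at most $I_0(\mathscr F)/q$. Let $q\uparrow I_0(\mathscr F)$. Minimaxity follows from Corollary 4.1(i). □

REMARK 4.1. Theorem 4.2 covers the two models at every scale and every permitted $\varepsilon$ simultaneously. Under its hypotheses, the unknown scale discussed in Section 6 of [3] costs nothing to first order. Taking $\mathscr F=\{F\}$ gives the variance $1/I(F)$ at every symmetric $F$ of finite information, as in Stone's theorem [20] for one parameter.

## 5. Application to particular parameter sets

The quantity $Q$ can be bounded from the geometry of $\Theta$ alone.

LEMMA 5.1. *There is a constant $K$, depending only on $\alpha$ and $M$, such that for every $r>0$, with $D=H(r)+r^2+\log N$,*
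$$Q\le\sup\Big\{\sum_i(\theta_i-\theta_i')^4:\theta,\theta'\in\Theta,\ \|\theta-\theta'\|^2\le KD\Big\}+K/N .$$

PROOF. Let $m$ minimize $L(t)=\sum\log\cosh(Y_i-t_i)$ over a minimal $r$-net, the sum being over the subsample. For errors in $\mathscr G_\alpha$, the function $x\mapsto E[\log\cosh(Z+x)-\log\cosh Z]$ is even and vanishes at 0. On $|x|\le2M$ its second derivative lies between $c=\alpha\operatorname{sech}^2(1/\alpha+2M)$ and 1.

Let $t^0$ be a net point within $r$ of $\theta$. If $\|t-\theta\|^2>KD$ with $K$ large, then
$$E[L(t)-L(t^0)]\ge\tfrac12\alpha c\|t-\theta\|^2-\tfrac12r^2\ge\tfrac14\alpha c\|t-\theta\|^2 .$$
The difference is a sum of $N$ independent terms bounded by $|t_i-t_i^0|$, and $\|t-t^0\|\le2\|t-\theta\|$. By Hoeffding's inequality, $P\{L(t)\le L(t^0)\}\le e^{-c'KD}$, with $c'>0$ depending only on $\alpha$ and $M$. For large $K$, a union bound gives $P\{\|m-\theta\|^2>KD\}\le N^{-2}$. On that event the fourth-power error is at most $16M^4N$. □

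Consequently $\rho_{\rm ind}=o(D_N)$ for every $\alpha$ provided that $\log N=O(D_N)$ and, for each fixed $\gamma>0$,
$$H(\gamma D_N^{1/2})=O(D_N),\qquad\sup_{\|\theta-\theta'\|^2\le\gamma D_N}\ \sum_i(\theta_i-\theta_i')^4=o(D_N).\tag{5.1}$$
Indeed, the lemma gives $Q=o(D_N)$, and then $\rho_{\rm ind}\le\gamma^2D_N+o(D_N)$ for every $\gamma$.

EXAMPLE 5.1. *Weak signals of any structure.* Suppose that $\log N=O(D_N)$ and that, uniformly on $\Theta_N$,
$$\|\theta\|^2=O(D_N),\qquad\max_i|\theta_i|\to0.$$
The pilot $m=0$ gives $\rho_{\rm iid}=o(D_N)$ with no further assumption on $\Theta_N$. If the entropy condition in (5.1) holds, then also $\rho_{\rm ind}=o(D_N)$.

The entropy condition holds, with $D_N=n$, for such sets of $n\times\dots\times n$ arrays of fixed order and bounded multilinear rank, under any additional constraints. It also holds, with $D_N=l\log n$, for an $l\times l$ submatrix of height $\mu$ hidden in an $n\times n$ matrix, when $\mu^2\asymp(\log n)/l\to0$.

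EXAMPLE 5.2. *Low smoothness.* Let $\Theta_N$ be a Hölder ball of any exponent $\beta>0$ on $[0,1]^d$, sampled on a regular grid. The normal minimax risk has the classical order $D_N=N^{d/(2\beta+d)}$, and $H(r)\le K(N^{1/2}/r)^{d/\beta}$ ([21], Theorem 2.7.1). By equicontinuity, $\|\theta-\theta'\|^2=o(N)$ forces $\max_i|\theta_i-\theta_i'|\to0$. So (5.1) holds, and Corollary 4.1(i) and Theorem 4.2 apply.

EXAMPLE 5.3. *Monotone sequences.* Let $\Theta_N=\{-1\le\theta_1\le\dots\le\theta_N\le1\}$. The normal minimax risk is of order $N^{1/3}$ [2], and $H(r)\le KN^{1/2}/r$ ([21], Theorem 2.7.5). Jumps make (5.1) fail, but a direct pilot works.

Let $m_i$ be the supremum of those $t\in[-1,1]$ for which, for some $w\le i$,
$$\sum\tanh(Y_l-t)>(8w\log N)^{1/2}.$$
The sum is over the subsampled $l$ in $(i-w,i]$. Put $m_i=-1$ if there is no such $t$.

The sum is nonincreasing in $t$, and its mean is nonpositive at $t=\theta_i$. At $t=\theta_{i-w+1}-K(\log N/w)^{1/2}$, if this point is at least $-1$, the mean exceeds twice the threshold for large $K$. So by Hoeffding's inequality, with probability at least $1-2N^{-2}$,
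$$\theta_{i-w+1}-K(\log N/w)^{1/2}\le m_i\le\theta_i\qquad\text{for all }w\le i\le N.$$

Given $x\in(0,2]$, take $w=\lceil4K^2x^{-2}\log N\rceil$. Since $\sum_{i\ge w}(\theta_i-\theta_{i-w+1})\le2w$, at most $w+4w/x=O(x^{-3}\log N)$ indices have $\theta_i-m_i>x$. Integrating against $4x^3dx$ gives $Q=O(\log N)$. Hence
$$\rho_{\rm ind}=O(N^{1/5}\log^{2/5}N)=o(N^{1/3}),$$
and Corollary 4.1(i) and Theorem 4.2 apply again.

## 6. Concluding remarks

None of these applications requires the exact normal minimax risk to be known. Under the conditions of Corollary 4.1(i), any sharp constant found for normal errors becomes the robust constant on substituting $v_0$ for the variance. Theorem 3.1 holds at each $\theta$, so it also transfers normal-theory oracle inequalities and gains from shrinkage, up to the remainder.

The method borrows several ideas. Step 1 of Lemma 3.4 is a Lindeberg exchange for an approximate form of the "less noisy" ordering of Körner and Marton [12]. The derivative in $s$ is the Margulis–Russo formula. Revealing a small random set of side observations is a device of Montanari [15]. Linearizing a score applied to each coordinate is familiar from matrix denoising [16]. The additional ingredients here are the treatment of unknown slopes in Lemma 3.1, the second term of $\Gamma$ that pays for them, and the passage to a comparison of risk functions.

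The results have definite limits. The estimators come from a minimax theorem, so they need not be M-estimators, and no efficient algorithm is claimed. The loss is quadratic, the errors are symmetric and independent, and the coordinates of $\theta$ are bounded. Examples 2.2 and 2.3 show that the remainders cannot be discarded in general. They do not show that a negligible remainder is necessary for the conclusion in each individual problem.
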